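\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\possent}{\vdash_{poss}}
\newcommand{\snake}{\mathrel{|\!\!\sim}}
\newcommand{\Strat}{\textit{Strat}}
\newcommand{\exactly}{\textit{exactly}}
\newcommand{\bit}{\textit{bit}}
\newcommand{\Sum}{\textit{sum}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{A Pigeonhole Proof of the VC Lower Bound\\ for Possibilistic Logic Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ku\v{z}elka, Davis and Schockaert: for all $k\le n$ there are $n$ formulas whose stratifications with at most $k$ levels, viewed as classifiers of default rules, have VC dimension at least $\frac14 n(\log_2 k-1)$. We number the variables and let each default read one binary digit of the sum of the variables above a given level. By the pigeonhole principle, two new variables per level suffice to give this sum any value, as in a code of Rivest and Shamir for write-once memories. The construction is explicit and applies directly to all $n$ and $k$.
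\end{abstract}

\section{Introduction}

Ranking a set of formulas by certainty is a standard way to represent knowledge that has exceptions. Such a ranking, or stratification, accepts some default rules and rejects others, so it can be learned from labeled defaults like any other binary classifier. The number of examples needed is governed by the VC dimension. Ku\v{z}elka, Davis and Schockaert \cite{kds}, who introduced this setting, determined how large that dimension can be, up to a constant factor. For $n$ formulas and $k\le n$ levels it is at most $n\log_2 k$, and for suitable formulas it is at least $\frac14 n(\log_2 k-1)$. The first bound is immediate. The second, their Theorem~2, is the subject of this paper.

Our contribution is a simpler proof of this lower bound, in two steps. First, if the upper levels of a stratification contain $s$ variables from a set $B$, then the antecedent ``exactly $s$ variables of $B$ are true'' singles out those variables, and the consequent can ask any question about them. Second, if the variables of $B$ are numbered modulo $|B|$, then their sum can be reset to any value by adding two more of them, and this can be repeated about $|B|/4$ times. Neither step relies on an external result.

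The appendices are not needed for this proof. One shows that the first step also gives the sharp constant, $1-o(1)$ in place of $\frac14$. The other records a slightly shortened proof of the complexity result from \cite{kds}.

\section{Related work}

The only earlier proof of the lower bound that we know of is the one in \cite{kds}. It sets up a family of inequalities between order statistics of dyadic blocks of variables. An induction, with a topological sort of an auxiliary graph at each step, shows that permutations realize every pattern of truth values for these inequalities. A further lemma translates the inequalities into defaults. Disjoint copies are then combined, and $n$ and $k$ are rounded to powers of two. We keep three ideas from that proof: a theory made of variables, cardinality constraints as antecedents, and disjoint blocks that share the same levels. We do not need the order statistics, the dyadic recursion, the graph or the restriction to powers of two. When $n$ and $k$ are both powers of two, the argument in \cite{kds} gives $\frac12 n\log_2 k$, which is more than the theorem states. Our short proof does not recover this intermediate estimate, although Appendix~\ref{app:sharp} exceeds it for large $n$.

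The second step of our proof is borrowed from coding theory. In a write-once memory a cell can change from $0$ to $1$ but never back, so the successive states form a chain of sets. The linear code of Rivest and Shamir \cite{rs} represents a value by the modular sum of the positions of the written cells, and updates it by writing at most two more cells; see \cite{wj} for a comparison with later codes. Lemma~\ref{lem:write} is their construction, adjusted so that every update writes exactly two cells. Likewise, Appendix~\ref{app:sharp} is a finite version of the known fact that $t$ writes can store a total of $\log_2(t+1)$ bits per cell \cite{rs,heegard,fv,shpilka}. What appears to be new is the connection between these codes and default rules.

Learnability of possibilistic theories has also been studied in the exact learning model \cite{po}, and VC dimensions are known for several classes of lexicographic preference models \cite{booth}. These results concern different learning problems.

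\section{Background}

\subsection{Possibilistic logic}

A possibilistic logic theory $\Theta$ is a finite set of propositional formulas with weights in $(0,1]$ \cite{dlp}. A \emph{cut} of $\Theta$ consists of the formulas whose weight exceeds some threshold in $[0,1]$. The cuts are nested and include the empty set, so there is a largest consistent cut. We write $\Theta\possent\beta$ when this cut classically entails $\beta$.

Only the order of the weights matters. A \emph{stratification} of a set $\T$ of formulas is accordingly a partition of $\T$ into levels $L_1,L_2,\dots$ of strictly decreasing weight. Note that we list the most certain level first, so the nonempty cuts have the form $L_1\cup\dots\cup L_t$. Empty levels are ignored. The set of stratifications with at most $k$ levels is denoted by $\Strat^{(k)}(\T)$.

\subsection{Learning Theory}

As in \cite{kds}, the hypotheses are stratifications and the examples are defaults $\alpha\snake\beta$, where $\alpha$ and $\beta$ are arbitrary propositional formulas.

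\begin{definition}[Covering]
A stratification $h$ \emph{covers} $\alpha\snake\beta$ if $h\cup\{(\alpha,1)\}\possent\beta$.
\end{definition}

\begin{definition}[VC dimension]
A class $\mathcal{H}$ of stratifications \emph{shatters} a set $\mathcal{D}$ of defaults if each subset of $\mathcal{D}$ equals $\{e\in\mathcal{D} : h\text{ covers }e\}$ for some $h\in\mathcal{H}$. The maximum size of a shattered set is $VC(\mathcal{H})$.
\end{definition}

\section{VC Dimension of Stratifications}

Each of $n$ formulas can be put on one of $k$ levels, so there are at most $k^n$ hypotheses. Shattering $m$ defaults takes $2^m$ hypotheses, which gives the upper bound.

\begin{proposition}[\cite{kds}]\label{prop:upper}
If $|\T|=n$, then $VC(\Strat^{(k)}(\T))\le n\log_2 k$.
\end{proposition}

\noindent We prove the lower bound of \cite{kds} in the following form.

\begin{theorem}\label{thm:main}
Let $1\le k\le n$ and let $\T$ be a set of $n$ propositional variables. Then
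\[
VC(\Strat^{(k)}(\T))\ \ge\ \tfrac14\, n\lfloor\log_2 k\rfloor\ \ge\ \tfrac14\, n(\log_2 k-1).
\]
\end{theorem}

\noindent The proof uses one lemma to read information from a cut and one to write it there. For a set $B$ of variables, let $\exactly_s(B)$ be a formula saying that exactly $s$ of them are true. We identify a subset $S\subseteq B$ with the truth assignment that makes $S$ true and $B\setminus S$ false.

\begin{lemma}[Reading]\label{lem:read}
Let $h$ be a stratification of a set $\T$ of variables and let $C$ be a nonempty cut of $h$. Let $B\subseteq\T$, let $S=B\cap C$, and let $\beta$ be a formula over $B$. Then $h$ covers $\exactly_{|S|}(B)\snake\beta$ iff $S$ satisfies $\beta$.
\end{lemma}
\begin{proof}
Put $\alpha=\exactly_{|S|}(B)$. The set $C\cup\{\alpha\}$ is a cut of $h\cup\{(\alpha,1)\}$, and it is satisfied by making just the variables in $C$ true. Hence the largest consistent cut contains it. Every model of the largest consistent cut therefore makes $S$ true and, because of $\alpha$, makes $B\setminus S$ false. So this cut entails $\beta$ iff $S$ satisfies $\beta$.
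\end{proof}

\noindent Let $\Z_q=\{0,\dots,q-1\}$ with addition modulo $q$, and write $\Sum(S)\in\Z_q$ for the sum of a subset $S$.

\begin{lemma}[Writing, after \cite{rs}]\label{lem:write}
Let $r=\lceil q/4\rceil$. For all $w_1,\dots,w_r\in\Z_q$ there are sets $S_1\subset\dots\subset S_r\subseteq\Z_q$ with $|S_t|=2t-1$ and $\Sum(S_t)=w_t$ for every $t$.
\end{lemma}
\begin{proof}
Take $S_1=\{w_1\}$. Given $S_t$ with $t<r$, put $c=w_{t+1}-w_t$. We can take $S_{t+1}=S_t\cup\{a,c-a\}$ unless $a\in S_t$, $c-a\in S_t$ or $2a=c$. These conditions exclude at most $(2t-1)+(2t-1)+2=4t<q$ values of $a$, so some value remains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $k=1$ is trivial, so let $k\ge2$ and $d=\lfloor\log_2 k\rfloor$. Split $\T$ into blocks of size $k$, adding any remainder to the last block. Each block $B$ then has $k\le|B|<2k$. Identify its variables with the elements of $\Z_{|B|}$, and let $\bit_j(B)$ be a formula over $B$ that is satisfied by $S\subseteq B$ iff binary digit $j$ of $\Sum(S)$ is $1$. Consider, for all blocks $B$, the defaults
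\[
e_{B,t,j}\ =\ \big(\exactly_{2t-1}(B)\snake\bit_j(B)\big),
\qquad 1\le t\le\lceil |B|/4\rceil,\quad 0\le j<d.
\]
There are at least $nd/4$ triples $(B,t,j)$. Give each an arbitrary label $y_{B,t,j}\in\{0,1\}$. We construct $h\in\Strat^{(k)}(\T)$ that covers $e_{B,t,j}$ iff $y_{B,t,j}=1$. This shows that the defaults are distinct and shattered.

The number $w_{B,t}=\sum_{j<d}2^j y_{B,t,j}$ is less than $2^d\le|B|$. Lemma~\ref{lem:write} thus gives a chain of sets $S_{B,t}\subseteq B$ with size $2t-1$ and sum $w_{B,t}$. Let $h$ put a variable on level $t$ if it first appears in the $t$-th set of its block's chain, and on level $k$ if it never appears. All indices $t$ satisfy $t\le\lceil |B|/4\rceil\le\lceil k/2\rceil<k$. Hence $h$ has at most $k$ levels, and its cut $L_1\cup\dots\cup L_t$ meets $B$ precisely in $S_{B,t}$. By Lemma~\ref{lem:read}, $h$ covers $e_{B,t,j}$ iff digit $j$ of $\Sum(S_{B,t})=w_{B,t}$ is $1$, that is, iff $y_{B,t,j}=1$.
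\end{proof}

\begin{example}
For $n=k=9$ there is one block $\{x_0,\dots,x_8\}$, and there are three defaults for each $t\in\{1,2,3\}$. Suppose their labels spell the numbers $5$, $2$, $2$ in binary. Modulo $9$, the sets $\{5\}$, $\{5,0,6\}$ and $\{5,0,6,1,8\}$ have these sums. The labels are therefore realized by
\[
h=\big(\{x_5\},\ \{x_0,x_6\},\ \{x_1,x_8\},\ \{x_2,x_3,x_4,x_7\}\big).
\]
For instance, given that exactly three variables are true, $h$ concludes that they are $x_5$, $x_0$ and $x_6$, and hence that their sum is $2$.
\end{example}

\noindent The theorem places no limit on the length of the defaults, but ours, like those in \cite{kds}, can be written with polynomially many symbols. Indeed, $\exactly_s(B)$ is a symmetric Boolean function, and $\bit_j(B)$ is a symmetric function of the list in which variable number $a$ is repeated $a$ times. Symmetric functions have formulas of polynomial size \cite{wegener}.

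\section{Conclusions}

We have derived the lower bound of Ku\v{z}elka, Davis and Schockaert, for all $k\le n$ and with its stated constant, from a single pigeonhole argument. The cuts of a stratification behave like the successive states of a write-once memory, and defaults can inspect each state separately. This also explains the logarithmic factor: a pair of variables chosen from a block of size about $k$ sets $\lfloor\log_2 k\rfloor$ labels at once.

\appendix

\section{The Sharp Constant}\label{app:sharp}

Lemma~\ref{lem:read} allows any function of a cut to be read. Replacing the sum by a random function closes the gap to Proposition~\ref{prop:upper}, at the price of defaults that are not explicit and may be exponentially long.

\begin{proposition}
Let $\T$ be a set of $n$ variables. As $n\to\infty$, uniformly for $2\le k\le n$,
\[
VC(\Strat^{(k)}(\T))\ \ge\ \Big(1-O\Big(\frac{\log\log n}{\log n}\Big)\Big)\,n\log_2 k .
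\]
\end{proposition}
\begin{proof}
Let $n\ge4$ and $r=\min\{k,\lfloor n/\log_2 n\rfloor\}\ge2$. There are $r^n$ chains $\emptyset=S_0\subseteq\dots\subseteq S_r=\T$, and they have at most $(n+1)^r$ different sequences of sizes. Fix the most frequent sequence $s_0,\dots,s_r$. A set of size $s_{t-1}$ has $N_t=\binom{n-s_{t-1}}{s_t-s_{t-1}}$ supersets of size $s_t$, so $N_1\cdots N_r\ge r^n/(n+1)^r$. Put $b_t=\max\{0,\lfloor\log_2(N_t/(2n))\rfloor\}$.

We claim that there is a map $f_t$ from the sets of size $s_t$ to $\{0,1\}^{b_t}$ that takes every value on the supersets of each set of size $s_{t-1}$. This is clear if $b_t=0$. Otherwise choose $f_t$ uniformly at random. A given value is missed on the supersets of a given set with probability $(1-2^{-b_t})^{N_t}\le e^{-2n}$. There are at most $4^n$ pairs of a set and a value, and $4^ne^{-2n}<1$, which proves the claim.

For $1\le t\le r$ and $1\le j\le b_t$, take the default $\exactly_{s_t}(\T)\snake\beta_{t,j}$, where the models of $\beta_{t,j}$ are the sets $S$ of size $s_t$ with $f_t(S)_j=1$. Given any labels, choose $S_1\subseteq\dots\subseteq S_r$ one at a time so that $f_t(S_t)$ lists the labels for $t$. By Lemma~\ref{lem:read}, the stratification with levels $S_t\setminus S_{t-1}$ realizes these labels; note that $S_t\neq\emptyset$ whenever $b_t>0$. Therefore
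\[
VC(\Strat^{(k)}(\T))\ \ge\ \sum_{t=1}^r b_t\ \ge\ \sum_{t=1}^r\log_2\frac{N_t}{4n}\ \ge\ n\log_2 r-r\log_2\big(4n(n+1)\big).
\]
Since $2\le r\le n/\log_2 n$, we have $r/\log_2 r=O(n/\log^2 n)$, so the subtracted term is an $O(1/\log n)$ fraction of $n\log_2 r$. Finally, either $r=k$ or $\log_2 r=\log_2 n-O(\log\log n)$. As $k\le n$, the result follows in both cases.
\end{proof}

\section{Complexity of Parameter Learning}

Theorem~1 of \cite{kds} is independent of the VC bound and already has a short proof. The reduction below is the one given there, with its auxiliary variable and extra formula removed.

\begin{proposition}[\cite{kds}]
Given a set $\T$ of formulas and sets $\mathcal{S}^+$, $\mathcal{S}^-$ of defaults, it is $\Sigma_2^P$-complete to decide if some stratification of $\T$ covers all of $\mathcal{S}^+$ and none of $\mathcal{S}^-$.
\end{proposition}
\begin{proof}
For membership, guess a stratification and check it with polynomially many SAT calls. For hardness, we use that deciding the truth of $\exists X\forall Y\,\Phi$, with $\Phi$ propositional, is $\Sigma_2^P$-complete \cite{stockmeyer}. Let $\T$ consist of all literals over $X$, and let $\mathcal{S}^+=\{\top\snake\Phi\}$ and $\mathcal{S}^-=\emptyset$. The quantified formula is true iff some consistent subset of $\T$ entails $\Phi$. Putting such a subset above the remaining literals gives a stratification that covers $\top\snake\Phi$. Conversely, the largest consistent cut of a stratification that covers $\top\snake\Phi$ is such a subset.
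\end{proof}

\end{document}
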